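# The exact price of ignorance in wide, randomly wired layered networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish drivers on a random lattice of fast, congestible roads and slow, incongestible roads can arrive sooner when they partly confuse the two types. We determine this benefit exactly for directed networks whose consecutive columns are wired at random with prescribed degrees. Fast roads have cost $x^\beta$ with $\beta\ge1$, and first the width and then the length tends to infinity. If the degrees have a finite third moment, or a power-law tail with exponent $3<\tau<4$, the price of ignorance at the percolation threshold converges to an explicit curve governed by one exponent. For linear costs and a finite third moment, the largest saving at the threshold is $1-3/2^{5/3}\approx5.5\%$, and positive ignorance helps there precisely below the level $2(7-\sqrt5)/11$. If $2<\tau<3$, then at a suitably tuned, vanishing fraction of fast roads the network behaves like Pigou's two-road example. Ignorance then yields the largest saving possible in any network, 25% for linear costs. At every fixed noncritical fraction of fast roads the benefit disappears.

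## I. INTRODUCTION

A driver who picks her quickest route takes no account of the delay she imposes on others. The resulting Wardrop equilibrium can therefore have a longer average commute than a centrally planned flow. The ratio of the two is the *price of anarchy* $P_A$.

In Pigou's example, one unit of traffic chooses between a slow road of cost $1$ and a fast road whose cost equals its load. Everyone takes the fast road and pays $1$, whereas an even split would cost $3/4$. No network with linear costs does worse [1]. Drivers who could not tell the roads apart would split evenly, so ignorance can be useful.

Skinner [2] mixed the two road types on a directed square lattice and found numerically that $P_A$ peaks near the percolation threshold of the fast roads (see also Ref. [3]). Saray *et al.* [4] added an ignorance level $\alpha$ and defined the *price of ignorance* $P_I$. Their simulations and scaling arguments indicate a saving of about 5% near the threshold. They ask when ignorance helps, and by how much. They leave scale-free networks open, suspecting that percolation plays no role there and that the problem reduces to a few independent paths.

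We answer these questions for wide networks that keep the layers of the lattice but have random wiring.

First, when the degrees have a finite third moment or an exponent $3<\tau<4$, we find $P_I$ and $P_A$ at the threshold in closed form and prove a scaling collapse around it. Percolation thus does govern these scale-free networks. Second, for $2<\tau<3$ the suspected reduction does occur: at a tuned density of fast roads, two effective roads remain, and they form the worst case for selfish routing. Third, at any fixed noncritical density, $P_I\to1$.

The layered graph with all degrees two is due to Aldous [5], who studied minimum-cost flows on it by the nonrigorous cavity method. It is known that overestimating congestion can improve an equilibrium [6], and that $P_A\to1$ in light traffic on a *fixed* network with polynomial costs [7]. Our proofs borrow local algorithms for packing problems [8], leaf erasure and survival estimates for branching trees [9], the doubly logarithmic distance scale of scale-free graphs [10], and multiplicative cascades [11].

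## II. LAYERED NETWORK MODEL WITH USER IGNORANCE

### A. Model

There are columns $0,\dots,L$ of $N$ nodes each. In every column, node $i$ has $d_i\ge1$ incoming and $d_i$ outgoing stubs. Put $M=\sum_i d_i$. *Layer* $t$ consists of $M$ roads, obtained by uniformly matching the outgoing stubs of column $t-1$ to the incoming stubs of column $t$. Layers are independent, and each road is independently fast with probability $p\in(0,1)$.

As $N\to\infty$, the empirical law of the $d_i$ and its mean converge to those of a variable $D\not\equiv1$ with finite mean. The case $D\equiv2$ is the square lattice with rewired layers. We say that $D$ has *exponent* $\tau$ if $\mathbb P(D\ge k)\sim ck^{1-\tau}$ for some $c>0$.

A *route* is a directed path from column $0$ to column $L$. A *flow* distributes traffic $M/L$ among the routes, so the mean load is $1/L$, as in Ref. [4]. At load $x$, a slow road costs $1$ and a fast road costs $x^\beta$, where $\beta\ge1$. Write $b=\beta+1$ and

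$$S=\sum_{\rm slow}x_e,\qquad Q=\sum_{\rm fast}\frac{x_e^b}{b},\qquad Q'=\sum_{\rm slow}\frac{x_e^b}{b}.$$

The average commute time is $C(\mathbf x)=(L/M)(S+bQ)$.

Throughout, $N\to\infty$ first. Thus $X\to c$ means $\lim_L\limsup_N\mathbb P(|X-c|>\varepsilon)=0$ for every $\varepsilon>0$. *With high probability* (whp) means with probability tending to one as $N\to\infty$, for each sufficiently large $L$.

### B. Ignorance as an overweighting of congestion

Following Ref. [4], drivers give weight $1-\alpha/2$ to the true cost of a road and weight $\alpha/2$ to the cost of the other type, where $0\le\alpha<1$. The equilibrium $\mathbf x_\alpha$ minimizes the sum of the integrated perceived costs, and $P_I=C(\mathbf x_\alpha)/C(\mathbf x_0)$. Since $\sum_ex_e=M$, the flow $\mathbf x_\alpha$ minimizes

$$\Phi_{\theta,\sigma}=S+\theta Q+\sigma Q',\qquad\text{with}\quad\theta=\frac{1-\alpha/2}{1-\alpha},\quad\sigma=\theta-1. \tag{1}$$

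The social optimum minimizes $\Phi_{b,0}$. Note that $\theta=b$ corresponds to $\alpha=2\beta/(2\beta+1)$.

**Lemma 1.** *Suppose that, for some scale $\Lambda$, $\min\Phi_{\theta,\sigma}/\Lambda\to F(\theta)$ for all $\theta>0$ and $\sigma\ge0$. If $F$ is differentiable at $\theta$, the minimizers satisfy*

$$(S+bQ)/\Lambda\to F(\theta)+(b-\theta)F'(\theta).$$

*Proof.* At a minimizer,

$$\min\Phi_{\theta',0}\le\min\Phi_{\theta,\sigma}+(\theta'-\theta)Q-\sigma Q'.$$

Taking $\theta'=\theta$ gives $\sigma Q'/\Lambda\to0$. Taking $\theta'$ on either side of $\theta$ gives $Q/\Lambda\to F'(\theta)$. ∎

### C. Local structure and the percolation threshold

We continue the network to all integer columns, although traffic only crosses $[0,L]$. Let $D^*$ be the size-biased version of $D$, and put

$$\nu=\mathbb ED^*,\qquad p_c=1/\nu,\qquad\varphi(s)=\mathbb E[1-(1-s)^{D^*}].$$

If $\nu=\infty$, then $p_c=0$.

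As $N\to\infty$, the neighborhood of a uniform road becomes a tree whose nodes have independent degrees of law $D^*$. Averages over a layer of bounded functions of bounded neighborhoods converge in probability to their expectations on this tree. This is the standard local convergence of configuration models [12].

The *forward depth* of a road is the length of the longest fast path starting with it. *Backward depth* is defined symmetrically. On the tree, each is at least $k$ with probability $q_k$, where

$$q_0=1,\qquad q_{k+1}=p\varphi(q_k).$$

The *$m$-core* consists of the roads with both depths at least $m$. It has density $q_m^2/p$.

At the head of a core road, another incoming road is in the core exactly when its backward depth is at least $m$. An outgoing road is in the core exactly when its forward depth is at least $m$. Let $I$ and $O$ count these roads. Given $(I,O)$, their far sides are independent, so the core is itself a branching tree.

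Put $A=q_m(1-u)$, $A'=q_m(1-w)$ and $A''=q_{m-1}$. Conditioning on some outgoing road having forward depth at least $m-1$ gives

$$\mathbb E[u^Iw^O]=\frac{p\,[\varphi(A+A''-AA'')-\varphi(A+A'-AA')]}{q_m(1-A)}. \tag{2}$$

The same law applies in the backward direction. A core node is a *junction* unless it has exactly one core road in and one out.

## III. EXACT RESULTS

Fix $\alpha\in[0,1)$ and let $\theta$ be as in Eq. (1).

**Theorem 1.** *Suppose that $\mathbb ED^3<\infty$ and put $a=1$, or that $D$ has exponent $\tau\in(3,4)$ and put $a=1/(\tau-3)$. Let $g=1/(1+2a\beta)$. At $p=p_c$, the ratio $C(\mathbf x_0)/L^{1-\beta g}$ tends to a positive constant, and*

$$P_I\to\frac{(1-g)\theta^g+bg\,\theta^{g-1}}{1+\beta g},\qquad P_A\to\frac{1+\beta g}{b^g}. \tag{3}$$

*More generally, there is a positive function $H$, depending on $D$ and $\beta$, with the following property. If $p=p_c(1+\lambda L^{-\beta g})$ and $F(\theta)=\theta^gH(\lambda\theta^{-g})$, then for all but countably many $\lambda$,*

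$$P_I\to\frac{F(\theta)+(b-\theta)F'(\theta)}{F(1)+\beta F'(1)}.$$

The curve (3) decreases until $\theta=b$, where it equals $1/P_A$, and then increases without bound. For $\beta=1$ and $\mathbb ED^3<\infty$ it is

$$P_I\to\tfrac12\left(\theta^{1/3}+\theta^{-2/3}\right).$$

Its minimum is $3/2^{5/3}\approx0.945$. It returns to $1$ when $\theta^{1/3}$ is the golden ratio, that is, at $\alpha^*=2(7-\sqrt5)/11\approx0.866$. For $\beta=1$ and $3<\tau<4$, the exponent is $g=(\tau-3)/(\tau-1)$.

**Theorem 2.** *Suppose that $D$ has exponent $\tau\in(2,3)$. There is a sequence $p=L^{-(3-\tau)/(\tau-1)+o(1)}$, independent of $\alpha$, along which*

$$P_I\to1-\theta^{-1/\beta}+\theta^{-1-1/\beta},\qquad 1/P_A\to1-\beta b^{-1-1/\beta}. \tag{4}$$

Along this sequence every $\alpha\in(0,1)$ is beneficial. Every network built from these two road types satisfies $P_I\ge1/P_A\ge1-\beta b^{-1-1/\beta}$ [1], and Eq. (4) attains this bound at $\theta=b$.

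**Theorem 3.** *For any $D$ and any fixed $p\in(0,1)$ other than $p_c$, we have $P_I\to1$ and $P_A\to1$.*

The proofs use two general tools, stated and proved in Appendix A.

## IV. THE BENEFIT OF IGNORANCE AT THE THRESHOLD

We prove Theorem 1 by showing that a slow road acts as a unit charge for moving from one long fast path to another. Under the hypotheses, Taylor's formula or the Abelian theorem for generating functions [13] gives

$$\varphi(s)=\nu s\,[1-(c_0+o(1))s^{1/a}]\quad(s\to0),\qquad c_0>0. \tag{5}$$

### A. Packing long fast paths

A *packing* gives weights $\mu_\pi\ge0$ to fast directed paths $\pi$. It has loads $y_e=\sum_{\pi\ni e}\mu_\pi$. For paths within $[0,L]$, define

$$\Psi(k)=\max_\mu\Big[\sum_\pi\mu_\pi(|\pi|-k)-\sum_ey_e^b/b\Big]. \tag{6}$$

Call the columns divisible by $m$ *checkpoints*, and the $m$ layers between consecutive checkpoints a *slab*. Let $\Psi_m(k)$ be the maximum (6) restricted to $m$-core paths between checkpoints. Removing fewer than $2m$ roads from each end turns any long fast path into such a path. Hence, for $k>4m$,

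$$\Psi_m(k)\le\Psi(k)\le\Psi_m(k-4m). \tag{7}$$

**Lemma 2.** *Let $m\to\infty$ and $m(p\nu-1)\to\lambda$. Then $m^aq_m$ has a positive limit, and the head of a core road is a junction with probability $O(1/m)$. With lengths divided by $m$, the core converges in law to a tree with independent exponential edge lengths and independent finite junction types. In this tree, the directed paths of bounded length through a point form a finite subtree.*

*Proof.* By Eq. (5), $z_k=q_k^{-1/a}$ satisfies

$$z_{k+1}=(p\nu)^{-1/a}\,(z_k+c_0/a+o(1)),$$

where the error vanishes as $k\to\infty$ and $p\to p_c$. Thus $z_m/m\to(c_0/a)\int_0^1\exp(-\lambda t/a)\,dt$, and $c_0mq_m^{1/a}$ has a limit $c_\lambda>0$. Substituting Eq. (5) into Eq. (2) gives

$$m\left(\mathbb E[u^Iw^O]-w\right)\to\Gamma(u,w)=-\lambda(1-w)+c_\lambda\left[1-(2-u)^{1+1/a}+(2-u-w)^{1+1/a}\right].$$

The left side is $G_m(u,w)-G_m(1,1)w$, where $G_m$ is $m$ times the generating function restricted to junctions. Since $G_m(0,\frac12)\le G_m(0,0)+G_m(1,1)/4$, convergence at $(0,0)$ and $(0,\frac12)$ bounds $G_m(1,1)$.

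The coefficients therefore converge, and no mass escapes because $\Gamma$ is continuous at $(1,1)$. The geometric distances between junctions become exponential. Finally, $\partial_w\Gamma(1,1)$ is finite, so the limiting directed branching process has finite mean and does not explode. ∎

**Lemma 3.** *Suppose in addition that $m=o(L)$ and $k/m\to K>0$. Then*

$$\Psi_m(k)/(MLm^{-2a})\to\chi(K,\lambda)\in(0,\infty),$$

*and $\chi$ is convex and nonincreasing in $K$. The limit is attained, up to any fixed error, by a local rule of period $m$. The loads of this rule, and the numbers of slabs that its paths cross, are bounded independently of $L$.*

*Proof.* An optimal packing has nonnegative objective, so $\sum y_e^b/b\le\sum y_e$. By Hölder's inequality its mean load on the core is at most $2$. Cutting long paths into pieces of $h_0/2$ to $h_0$ slabs therefore costs $O(K/h_0)$ per core road.

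Divide the core into segments at junctions and checkpoints, and measure lengths and rewards in units of $m$. Delete each path that has more than $\Delta$ segments, a segment shorter than $1/\Delta$, or a segment lying on more than $\Delta$ paths. By Lemma 2, the limiting fraction of core roads on deleted paths vanishes as $\Delta\to\infty$. By Lemma A1(a), so does the loss per core road.

Now apply the rule of Lemma A1(b). Its objective is the sum over core roads of

$$\sum_{\pi\ni e}\mu_\pi(1-k/|\pi|)-y_e^b/b.$$

This summand is a bounded, almost surely continuous function of the limiting tree and of the position of $e$ in its slab. Its average therefore converges. Only $O(m)$ layers feel the ends of the network. Since all the errors are arbitrarily small, the normalized $\Psi_m(k)$ converges.

The limit is positive because a positive fraction of the core lies on junction-free stretches covering more than $K+1$ slabs. Convexity and monotonicity follow from Eq. (6). ∎

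**Lemma 4.** *If $k\to\infty$, $k=o(L)$ and $k(p\nu-1)\to\lambda$, then*

$$\Psi(k)/(MLk^{-2a})\to B(\lambda):=\lim_{K\to\infty}K^{2a}\chi(K+1,\lambda/K)\in(0,\infty).$$

*Proof.* Take $m=\lfloor k/K\rfloor$ and put $\chi_K(t)=K^{2a}\chi(t,\lambda/K)$. By Eq. (7), the normalized $\Psi(k)$ lies asymptotically in $[\chi_K(K+1),\chi_K(K-4)]$.

Equation (7) also bounds $\Psi(k/2)$ by the size of the $\lfloor k/10\rfloor$-core. Hence $\chi_K(K/2)$ is bounded uniformly in $K$. By convexity, the intervals above have length $O(1/K)$. They intersect pairwise and have positive endpoints, so they shrink to a positive limit. ∎

### B. The lower bound

Set $\ell=L^{\beta g}$, $p\nu=1+\lambda/\ell$, and $k=\ell/\zeta$ for a fixed $\zeta>0$. Rescaling the weights gives

$$\max_\mu\Big[\sum_\pi\mu_\pi\Big(\frac{|\pi|}k-1\Big)-\theta\sum_e\frac{y_e^b}b\Big]=\theta^{-1/\beta}k^{-1-1/\beta}\Psi(k). \tag{8}$$

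By Lemma 4, this quantity divided by $M/\ell$ tends to

$$J(\zeta)=\theta^{-1/\beta}\zeta^{1+1/(\beta g)}B(\lambda/\zeta).$$

Since $\Psi$ is nonincreasing, $J(\zeta)/\zeta^{1+1/\beta}$ is nondecreasing. Therefore

$$F(\theta):=\sup_{\zeta>0}\,[\zeta-J(\zeta)]$$

is positive and finite. The substitution $\zeta=\theta^g\zeta'$ shows that it has the form $\theta^gH(\lambda\theta^{-g})$.

Cut the routes of any flow at their slow roads. This produces a packing with total weight at most $S+M/L$ and total load $M-S$. Hence Eq. (8) is at least $(M-S)/k-S-M/L-\theta Q$. Rearranging and optimizing over $\zeta$ gives

$$\min\Phi_{\theta,\sigma}\ge(F(\theta)-o(1))M/\ell.$$

### C. The upper bound

Let $\mathbf x$ minimize $\Phi_{\theta,\sigma}$. Its marginal costs are $c_e=\theta x_e^\beta$ on fast roads and $c_e=1+\sigma x_e^\beta$ on slow roads. Every used route has the minimal total marginal cost $V$, so $\sum c_ex_e=MV/L$. Consequently,

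$$\Phi_{\theta,\sigma}(\mathbf x)\le\frac{MV}L-\mathcal E,\qquad\mathcal E:=\beta\theta Q=\sum_{\rm fast}\max_{y\ge0}\Big(c_ey-\frac{\theta y^b}b\Big). \tag{9}$$

Put $v=V\ell/L$.

**Proposition 5.** *For fixed $\zeta,\delta>0$, whp $v\ge\zeta$ implies $\mathcal E\ge(v/\zeta)(J(\zeta)-\delta)M/\ell$.*

This proposition completes the proof of Theorem 1. Apply it on the grid $\delta,2\delta,\dots,\zeta_1$, where $J(\zeta_1)>\zeta_1+\delta$. The case $v\ge\zeta_1$ would make $\Phi_{\theta,\sigma}$ negative. Otherwise, Eq. (9) and the grid point just below $v$ give $\Phi_{\theta,\sigma}\le(F(\theta)+2\delta)M/\ell$. (If $v<\delta$, use $\mathcal E\ge0$.)

Thus Lemma 1 applies with $\Lambda=M/\ell$. For $\lambda=0$ we have $F(\theta)=H(0)\theta^g$, which gives Eq. (3). For general $\lambda$, $F$ is concave, being a limit of concave functions. So $H$ fails to be differentiable at only countably many points.

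*Proof of Proposition 5.* Put $c_e=0$ outside $[0,L]$. Let $U(z)$ be the smaller of $V$ and the least cost of a path from column $0$ to the node $z$. Extend $U$ by $0$ on the left and by $V$ on the right. Along every road, $U$ increases by at most $c_e$.

By rescaling $y$ in Eq. (9), it suffices to find, for arbitrarily small $\delta$, loads $y'$ on fast roads such that

$$k\sum_ec_ey_e'-\sum_e\frac{y_e'^{\,b}}b\ge\frac v\zeta\,\big(B(\lambda/\zeta)-2\delta\big)MLk^{-2a}. \tag{10}$$

*Step 1: a packing.* Take $K$ large, $m=\lfloor k/K\rfloor$ and $n=Mm^{-2a}$. Apply the rule of Lemma 3, with penalty $k+m$, to the extended network. Its loads are at most some $Y$, and its paths cross between $2$ and $h_0$ slabs.

As $N\to\infty$, the paths that start at a given checkpoint and cross $h$ slabs have weight asymptotic to $n\mu_h$. Each slab has $\sum y_e^b/b$ asymptotic to $nmA_0$. By Lemmas 3 and 4 we can arrange that

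$$\sum_h\mu_h(h-1-k/m)-A_0\ge K^{-2a}\big(B(\lambda/\zeta)-\delta\big). \tag{11}$$

Fix $\varepsilon>0$. Constants $C$ below may depend on $K,Y,h_0$, but not on $\varepsilon$ or on the parameters $\eta,\omega$ introduced next.

*Step 2: disjoint trees.* Consider a slab with middle column $t$, and let $r=\lfloor\eta m\rfloor$ with $\eta$ small. A packed path crossing this slab is *plain* if it meets no junction in columns $t-2r,\dots,t+2r$. By Lemma 2, the other paths have weight at most $C\eta n$ whp.

Call a road *old* if its backward depth is at least $m$. Each node of column $t-2r$ with exactly one old incoming road is the root of a *forward tree*. A later node, up to column $t+r$, joins that tree if it has exactly one old incoming road and this road comes from the tree. Define *backward trees*, rooted in column $t+2r$, by reflection.

The forward trees are disjoint, and their parts up to column $s$ depend only on layers up to $s$. Any old road entering a node of a core path is itself a core road. So every plain path runs inside a forward tree, and each tree carries plain weight at most $Y$. By Lemma 2, whp at most $Mq_mq_{r+1}/p+o(M)\le C_\eta n$ forward trees reach column $t-r$.

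Call the $2r$ layers between columns $t-r$ and $t+r$ *link layers*. A forward tree is *thin* in such a layer if fewer than $\omega m^a$ slow roads leave it there.

Condition on the earlier layers. If the tree has $Z$ outgoing stubs in this layer, the number $Z'$ of slow ones is binomial with parameters $Z$ and $1-p$. The identity

$$(Z-j)\,\mathbb P(Z'=j)=\frac p{1-p}(j+1)\,\mathbb P(Z'=j+1)$$

gives

$$\mathbb E[(Z-Z')\mathbf 1_{\rm thin}]\le\frac p{1-p}(\omega m^a+1).$$

Each fast stub is matched so as to give forward depth at least $m$ with probability tending to $q_m/p$. So, on average, at most $C_\eta\omega n$ core roads of the layer leave thin trees. This count is a sum of local indicators, so a bound of the same form holds whp.

A tree is *rich* if it is thin in at most $r/2$ link layers. A plain path in a tree that is not rich uses more than $r/2$ of the roads just counted. Such paths therefore have weight at most $C_\eta\omega n$. The same statements hold for backward trees.

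Choose $\eta\le\varepsilon$, and then $\omega$, so small that all paths, except for weight $\varepsilon n/2$, are plain and run in rich trees of both kinds.

*Step 3: slow links.* Condition on the fast roads. The slow stubs are then matched uniformly, and independently between layers. Put $\varepsilon'=\varepsilon/(3Y)$. Let $\mathcal A$ and $\mathcal B$ be families of at least $\varepsilon'n$ rich forward and rich backward trees, respectively.

Any rich forward tree and rich backward tree share at least $r$ link layers in which neither is thin. The number of slow roads from $\mathcal A$ to $\mathcal B$ in the link layers is therefore a sum of independent hypergeometric variables with mean at least

$$(\varepsilon'n)^2\,r\,(\omega m^a)^2/M=(\varepsilon'\omega)^2nr.$$

Such sums obey the binomial Chernoff bounds [14]. The count falls below half this value with probability at most $\exp[-(\varepsilon'\omega)^2nr/8]$. There are at most $4^{C_\eta n}$ pairs of families, and $r\to\infty$ with $L$. So whp the count is at least $(\varepsilon'\omega)^2nr/2$ for every pair.

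A layer carries traffic $M/L$, so it contains $O(M/L)$ slow roads with $c_e>1+\varepsilon$. This is $o(n)$, because $m^{2a}=O(L^{1-g})$. Hence every pair $\mathcal A,\mathcal B$ is joined by a road with $c_e\le1+\varepsilon$.

*Step 4: levels.* Score a forward tree by the maximum of $U$ on it, and a backward tree by the minimum. In slab $i$, let $\mathcal B$ consist of the $\lceil\varepsilon'n\rceil$ rich backward trees with the highest scores. Let $U_i$ be the lowest of these scores.

The remaining rich backward trees score at most $U_i$. By Step 3, fewer than $\varepsilon'n$ rich forward trees score below $U_i-1-\varepsilon$. If there are too few rich backward trees to form $\mathcal B$, take $U_i=0$ and regard all of them as exceptional.

Consider the paths whose last slab is $i$. Apart from weight $\varepsilon n$, we can redirect each inside its forward tree so that it ends at a node with $U\ge U_i-1-\varepsilon$. Likewise, apart from weight $\varepsilon n$, the paths whose first slab is $i$ can be made to start at nodes with $U\le U_i$. For slabs to the left or right of $[0,L]$, take $U_i=0$ or $U_i=V$, respectively, and redirect nothing.

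Redirection adds at most $2Y$ to any load and at most $C\eta nm$ to the total load of a slab. It therefore raises $\sum y_e^b/b$ by at most $C\varepsilon nm$ per slab.

*Step 5: summation.* Let slab $i$ start at column $im$, and put $i_1=\lceil L/m\rceil$. For each $h$ and each $-h_0\le i<i_1$, keep weight exactly $n\mu_h'$ of redirected paths from slab $i$ to slab $i+h-1$, where $\mu_h'=(\mu_h-3\varepsilon)_+$. Let $y'$ be the resulting loads.

Each kept path costs at least $U_{i+h-1}-U_i-1-\varepsilon$. The sum over $i$ telescopes, giving

$$\sum_ec_ey_e'\ge n\sum_h\mu_h'\big[(h-1)V-(1+\varepsilon)(i_1+h_0)\big].$$

Also, $\sum y_e'^{\,b}/b\le nL(A_0+C\varepsilon+o(1))$. Since $Vk/L=v/\zeta\ge1$, the left side of Eq. (10) is at least

$$\frac v\zeta\,nL\Big[\sum_h\mu_h(h-1-k/m)-A_0-C\varepsilon-o(1)\Big].$$

Equation (11), with $\varepsilon$ small, now gives Eq. (10). ∎

## V. WHEN DOES A NETWORK REDUCE TO PIGOU'S EXAMPLE?

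We prove Theorem 2 by identifying two effective roads. Put $\kappa=\tau-2\in(0,1)$. As $s\to0$, we have $\varphi(s)\sim cs^\kappa$ and $s\varphi'(s)/\varphi(s)\to\kappa$ [13]. Throughout this section $p\to0$.

### A. The effective fast road

The $\infty$-core is the *backbone*. With $q=q_\infty=p\varphi(q)$, its density is

$$\rho=q^2/p\sim c'p^{(1+\kappa)/(1-\kappa)}.$$

Define

$$m_*=\frac{\log\log(1/p)}{\log(1/\kappa)},\qquad m=\lceil(1+\delta)m_*\rceil,$$

for a fixed small $\delta>0$. For $k\ge1$, the depth recursion gives

$$\log(q_{k+1}/q)\le(\kappa+o(1))\log(q_k/q).$$

Since $\log(q_1/q)=O(\log(1/p))$, we obtain $q_{m-1}\sim q$. For both the $m$-core and the backbone, Eq. (2) therefore converges to

$$(2-u)^\kappa-(2-u-w)^\kappa. \tag{12}$$

So the two have the same limiting branching tree.

Consider packings of core paths that cross a block of $h$ layers, with mean load one per core road. Let $R_h$ be the limit, as $N\to\infty$ and then $p\to0$, of the least mean of $y_e^b/b$. This limit exists by Appendix A. Put $R_*=\sup_hR_h\ge1/b$.

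**Lemma 6.** *We have $R_*<\infty$. As $p\to0$ and $L\to\infty$, whp there is a flow on fast roads alone with $Q\le(R_*+o(1))M(L\rho)^{-\beta}$.*

The proof is in Appendix B.

### B. The effective slow road

**Lemma 7.** *As $p\to0$ and $L\to\infty$, whp there is a flow with*

$$S\le M\Big(\frac{1+o(1)}{2(1-\delta)m_*}+\frac1L\Big),\qquad Q+Q'=o\big(M(L\rho)^{-\beta}\big).$$

*Proof.* For large $d$, we have $\mathbb P(d\le D^*\le2d)\asymp d^{-\kappa}$. Take $d_*=Ap^{-1/(1-\kappa)}$, with the constant $A$ so large that, for all large $d$,

$$p\,\mathbb E[D^*;d\le D^*\le2d]\ge2(d/d_*)^{1-\kappa}.$$

Then $pd_*^{-2\kappa}\asymp\rho$.

Put $h=\lfloor(1-\delta)m_*\rfloor$ and $z=\frac15\log(1/p)$. An admissible route alternates between a *stretch* of $2h$ fast roads and one slow road. If column $t$ is at distance $i$ from the nearer end of its stretch, put $z_t=z\kappa^i$. The node in that column must have degree in $[d_t,2d_t]$, where $d_t=d_*\exp(-z_t)$. All the $d_t$ tend to infinity.

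Let $\mathcal N(s,t)$ be the limiting number of admissible paths from column $s$ to column $t$, divided by $M$. It is a product of three kinds of factors:

- the probability of the required type, for each layer;
- $\mathbb P(d_i\le D^*\le2d_i)$, for $i=s,t$;
- $\mathbb E[D^*;d_i\le D^*\le2d_i]$, for $s<i<t$.

Since the allowed degrees in a column differ by at most a factor of two, Lemma A2 applies with $W(s,t)=4/\mathcal N(s,t)$. If $j$ slow layers lie between $s$ and $t$, then $\mathcal N(s,t)\ge c\rho\,2^{t-s}\exp X$, where

$$X=\kappa z_s+\kappa z_t-(1-\kappa)\sum_{s<i<t}z_i+j\log\frac{1-p}p.$$

In the first half of a stretch, $(1-\kappa)z_i=\kappa z_{i-1}-\kappa z_i$, and the second half is symmetric. For $j=0$ the sum telescopes, giving $X\ge2z\kappa^{h+1}\to\infty$.

For $j\ge1$, the path meets at most $2j$ stretches, and each contributes at most $2z$ to $(1-\kappa)\sum z_i$. Thus $X\ge z-1\to\infty$.

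Hence $W=o(1/\rho)$ in Lemma A2, which proves the bound on $Q+Q'$. The bound on $S$ holds by construction. ∎

### C. Nothing does better than these two roads

Choose $p$ so that $bR_*(L\rho)^{-\beta}\sim1/(2m_*)$. This gives the order of $p$ stated in Theorem 2. Put $\Lambda=M/(2m_*)$.

Mix the flows of Lemmas 6 and 7 in proportions $t$ and $1-t$. Minkowski's inequality, followed by $\delta\to0$, gives

$$\min\Phi_{\theta,\sigma}/\Lambda\le F(\theta)+o(1),\qquad F(\theta):=\min_{0\le t\le1}\Big(1-t+\frac{\theta t^b}b\Big).$$

For the converse, take a minimizer and divide the network into blocks of a fixed length $h$. Let $t_j$ be the fraction of drivers who use only $m$-core roads in block $j$, and let $\bar t$ be its average over blocks.

A driver fails this test only if the block is within $m$ layers of one of her slow roads or of an end of the network. Each slow road spoils at most $(2m+2h)/h$ blocks, and the average driver uses $SL/M$ slow roads. Hence

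$$S/\Lambda\ge\frac{1-\bar t}{1+\delta}-o(1).$$

The drivers who pass the test in block $j$ form a packing with mean core load asymptotic to $t_j/(L\rho)$. By the definition of $R_h$ and Jensen's inequality,

$$Q/\Lambda\ge\frac{R_h}{R_*}\,\frac{\bar t^{\,b}}b-o(1).$$

Choose $R_h$ close to $R_*$ and let $\delta\to0$. This shows that $\min\Phi_{\theta,\sigma}/\Lambda\to F(\theta)$.

The function $F$ is the minimum potential of Pigou's example. It is differentiable, with $F'=t^b/b$ at $t=\min(1,\theta^{-1/\beta})$. Lemma 1 gives $(S+bQ)/\Lambda\to1-t+t^b$, which proves Eq. (4). ∎

## VI. NO BENEFIT AWAY FROM THE THRESHOLD

We now prove Theorem 3. Put $\nu_\Delta=\mathbb E[D^*;D^*\le\Delta]$, and suppose that $s\ge0$, $h$ and $\Delta$ satisfy

$$\gamma^h:=\nu_\Delta^h\,\mathbb P\big({\rm Bin}(h,1-p)\le sh\big)>1.$$

Admit the routes whose nodes have degree at most $\Delta$ and which use at most $sh$ slow roads in each block of $h$ layers. (Extend the network to a whole number of blocks if necessary.)

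The mean number of these routes through a road is at least $c\gamma^L$. A piece of length $j$ has on average at most $C\gamma^{L-j}$ completions by new roads. So $W$ is bounded in Lemma A2, and whp there is a flow with

$$S\le sM(1+h/L),\qquad Q+Q'\le CML^{-\beta}. \tag{13}$$

### A. The case $p>p_c$

Here Eq. (13) holds with $s=0$ and $h=1$. Define $R_h$ as in Sec. V, but for fixed $p$, using all fast crossing paths and averaging over all roads. By Eq. (13), $R_*=\sup_hR_h$ is finite.

Put $\Lambda=ML^{-\beta}$. The best flow on fast roads alone gives $\min\Phi_{\theta,\sigma}\le(\theta R_*+o(1))\Lambda$. A minimizer therefore has $S=o(M)$. For fixed $h$, on average over blocks of length $h$, a fraction $1-o(1)$ of its drivers use only fast roads in the block. Jensen's inequality gives $Q\ge(R_h-o(1))\Lambda$.

Thus $F(\theta)=\theta R_*$, and the limit in Lemma 1 does not depend on $\theta$.

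### B. The case $p<p_c$

By Cramér's theorem there is an $s_*\in(0,1-p)$ such that $\nu^h\,\mathbb P({\rm Bin}(h,1-p)\le sh)$ grows exponentially in $h$ for $s>s_*$ and decays exponentially for $s<s_*$. Equation (13) gives $\min\Phi_{\theta,\sigma}\le(s_*+o(1))M$.

Fix $s<s_*$. By the first-moment bound on the tree, whp at most a fraction $\exp(-cL)$ of the roads lie on routes with at most $sL$ slow roads. Each such route contains a fast road. Since a minimizer has $Q=O(M)$, Hölder's inequality bounds the traffic on these routes by

$$C\,\big(ML\exp(-cL)\big)^{\beta/b}M^{1/b}=o(M/L).$$

Hence $S\ge(s-o(1))M$. Lemma 1 applies with $\Lambda=M$ and $F\equiv s_*$.

In both cases the equilibria and the optimum have the same asymptotic cost. ∎

## VII. SUMMARY AND DISCUSSION

In wide, randomly wired layered networks, the tail of the degree distribution controls the value of ignorance. A finite third moment gives one universal curve at the threshold. For $3<\tau<4$ the curve varies continuously with $\tau$. For $2<\tau<3$, at a tuned density of fast roads, the network reduces to Pigou's example.

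We have not proved Eq. (3) for the square lattice, but two comparisons suggest that it applies there. With $\beta=1$, the critical cost exponent $0.388$ estimated in Refs. [2,4] corresponds to $g=0.612$. Equation (3) then has minimum $0.948$, close to the simulated $0.95$. With $g=1/2$, it returns to one at $\alpha=6/7$, the value derived heuristically in Ref. [4] just below the threshold.

Our theorems require equal route lengths, and they take the width to infinity before the length. They do not cover the Barabási–Albert graph itself, which is not layered. For the borderline exponents $\tau=3$ and $\tau=4$, only Theorem 3 applies.

## APPENDIX A: LOCAL RULES AND ROUTE COUNTING

A *packing problem* has finitely many segments $e$, with lengths $l_e\le1$, and paths $\pi$, with rewards $w_\pi\le\sum_{e\in\pi}l_e$. Its value is

$$\max_{\mu\ge0}\Big[\sum_\pi w_\pi\mu_\pi-\sum_el_ey_e^b/b\Big].$$

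**Lemma A1.** *(a) Deleting a family of paths lowers the value by at most the total length of the segments they cover.*

*(b) Suppose that $l_e\ge1/\Delta$ and $|w_\pi|\le\Delta$, that each path has at most $\Delta$ segments, and that each segment lies on at most $\Delta$ paths. For every $\varepsilon>0$, there is a rule that comes within $\varepsilon\sum l_e$ of the value. It computes $\mu_\pi\in[0,\Delta^2]$ continuously from the data within a distance of $\pi$ that depends only on $\Delta,\varepsilon,\beta$. Paths with $w_\pi\le0$ receive weight zero.*

*Proof.* Part (a) follows from $(y+y')^b\ge y^b+y'^{\,b}$ and $y-y^b/b\le1$.

For (b), a maximizer $\mu^*$ satisfies $\mu_\pi^{*\beta}/\Delta\le\Delta$, so it lies in the stated box. On that box the objective is concave, and its gradient has a Euclidean Lipschitz constant $\mathcal L$ depending only on $\Delta$ and $\beta$. Projected gradient ascent from zero, with step $1/\mathcal L$, has error at most $\mathcal L\|\mu^*\|^2/(2j)$ after $j$ steps [15]. There are at most $\Delta^2\sum l_e$ paths, and each step is local and continuous. ∎

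Apply this to paths crossing a block of $h$ layers, with the roads as segments and with rewards $h$. If $R$ is the least mean of $y^b/b$ at mean load one, the value per road is $\max_z(z-Rz^b)$. Part (a) allows us to delete the paths containing a road that lies on more than $\Delta$ paths. Part (b) then shows that $R$ converges whenever the neighborhoods converge in law. It also shows that the limit is nearly attained by a bounded local rule that looks only at the block.

For the next lemma, declare routes *admissible* by conditions on their road types and on the degrees of their nodes, with these degrees bounded. Let $Z_e$ count the admissible routes through the root $e$ of the tree. Its mean $\bar Z>0$ is the same in every layer, being the limiting number of admissible routes divided by $M$.

**Lemma A2.** *Suppose the following holds whenever some admissible routes through $e$ are revealed, together with the degrees of their nodes. For any path through $e$ in their union, from column $s$ to column $t$, the expected number of admissible routes that extend it by new roads only is at most $W(s,t)\bar Z$. Put*

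$$W=\max_j\sum_{s<j\le t}W(s,t).$$

*Then whp the flow that uses all admissible routes equally has $Q+Q'\le C_\beta W^\beta ML^{-\beta}$.*

*Proof.* In a tree, a route through $e$ meets the union of $i$ earlier such routes in a path containing $e$. For given $s,t$ there are at most $i^2$ choices for this path. Hence

$$\mathbb EZ_e^{i+1}\le i^2W\bar Z\,\mathbb EZ_e^i.$$

Induction and Hölder's inequality give $\mathbb E(Z_e/\bar Z)^b\le C_\beta W^\beta$. The load on $e$ is asymptotically $Z_e/(L\bar Z)$, and $Z_e$ is a bounded local function. ∎

## APPENDIX B: JOINING FLOWS ALONG THE BACKBONE

We prove Lemma 6 on the backbone tree, in which $O\ge1$ always. Expectations are taken at a backbone road, and all constants are uniform for small $p$. By Eq. (12), $\mathbb P(O=1)\to\kappa$. Hence $\gamma_0:=\mathbb E[1/O]$ is bounded away from one.

*Equal splitting.* Suppose the loads in a layer have mean one and $b$-th moment $\mathfrak m$. Suppose also that each load is a fixed function of the part of the tree on the tail side of its road. Split the traffic equally at each node.

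At a node with $i$ incoming and $o$ outgoing backbone roads, the incoming loads $Y_1,\dots,Y_i$ are independent. Using $(x+y)^\beta\le(1+\varepsilon)x^\beta+C_\varepsilon y^\beta$ gives

$$\mathbb E\Big(\sum_jY_j\Big)^b=i\,\mathbb E\Big[Y_1\Big(\sum_jY_j\Big)^\beta\Big]\le(1+\varepsilon)i\,\mathfrak m+C_\varepsilon i^b\mathfrak m^{\beta/b}.$$

Seen from an outgoing road, the law of a node is reweighted by $o/i$ relative to its law seen from an incoming road. The new loads therefore have mean one, and their $b$-th moment is at most

$$(1+\varepsilon)\gamma_0\mathfrak m+C_\varepsilon\,\mathbb E\big[((I+1)/O)^\beta\big]\,\mathfrak m^{\beta/b}.$$

The last expectation is bounded. Indeed, given the degree $d$, the variables $I$ and $O$ are independent, with laws ${\rm Bin}(d-1,q)$ and ${\rm Bin}(d,q)$ conditioned to be positive.

Thus the moments stay bounded under any number of splitting steps. Start from unit loads and apply this on the limiting tree, truncating large backbone degrees to obtain a bounded local rule. This gives $R_*<\infty$.

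*Cells.* Since $R_h\le R_*$, infinitely many $h$ satisfy

$$hR_h\le(h-2)R_{h-2}+3R_*.$$

For such an $h$, choose a block rule $\mu$ with mean load one for which the sum of $\mathbb Ey^b/b$ over the layers is at most $hR_h+1$. The inner layers contribute at least $(h-2)R_{h-2}$. So the two outer layers contribute at most $3R_*+1$. For small $p$, the rule works on the backbone with errors $o(1)$.

Extend the block by $r$ layers of equal splitting in each direction, and call the result a *cell*. Its loads have mean one. In the added layers they satisfy $\|y\|_b\le C_1$, where $C_1$ does not depend on $r$ or $h$.

*Joining.* Place cells in sequence, with consecutive cells sharing one layer. Give a route the product of its cell weights. For a road $f$ in a shared layer, let $Z^+(f)$ and $Z^-(f)$ be the total weights of its continuations through all later and all earlier cells, respectively. These equal one if there are no such cells.

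Given a cell, the variables $Z^+$ at its exits and $Z^-$ at its entrances are independent, because they depend on disjoint subtrees. They have mean one by induction. The joined flow therefore has mean load one.

For a path through the block, let $A^+=\sum_fP_fZ^+(f)$, where $P_f$ is the probability that equal splitting leads from this path to the exit $f$. Define $A^-$ symmetrically. Given the block, $\mathbb E\sum_fP_f^2=\gamma_0^r$.

The Marcinkiewicz–Zygmund inequality implies that, for independent copies $X_f$ of a centered variable $X$ and $b\ge2$,

$$\Big\|\sum_fP_fX_f\Big\|_b\le C_b\Big(\sum_fP_f^2\Big)^{1/2}\|X\|_b.$$

Since $\sum_fP_f^2\le1$, we obtain

$$\|A^+-1\|_b\le2C_b\,\gamma_0^{r/b}\,\|Z^+_{\rm exit}\|_b.$$

Conditioning on the block and on the $r$ layers before it, Minkowski's inequality gives

$$\|Z^+_{\rm entrance}\|_b\le C_1\|A^+\|_b.$$

Fix $\varepsilon\in(0,1)$ and take $r$ large. Induction over the cells gives $\|Z^\pm\|_b\le2C_1$ and $\|A^\pm\|_b\le1+\varepsilon$.

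In a block, the joined load on $e$ is $\sum_{\pi\ni e}\mu_\pi A^-(\pi)A^+(\pi)$. Given the block, $A^-(\pi)$ and $A^+(\pi)$ are independent, so the conditional norm of this load is at most $(1+\varepsilon)^2y_e$. In the added layers the joined load has norm at most $4C_1^3$. The mean of $y^b/b$ over the $L$ layers is therefore at most

$$(1+\varepsilon)^{2b}(R_*+1/h)+Cr/h+o(1).$$

Taking $h$ large and then $\varepsilon$ small makes this arbitrarily close to $R_*$.

*Return to the finite network.* For fixed $p$ and $L$, a route's weight is bounded and is determined by the backbone within a bounded distance of it. Discard the routes that meet a node of degree above $\Delta$, and replace the backbone by the $m'$-core. This gives a bounded local rule.

As $m'\to\infty$ and then $\Delta\to\infty$, its mean load and $b$-th moment converge to those above, by dominated and then monotone convergence. Apply the rule in the finite network and scale the total traffic to $M/L$. This multiplies the loads by approximately $1/(L\rho)$ and proves Lemma 6. ∎
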